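# Adaptive Prototype Learning with Overlapping Classes: Consistency and Condensation at Zero Training Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that prototypes can be added until every training sample is absorbed, noisy samples included, without loss of asymptotic accuracy. Objects are classified by their fuzzy class memberships, with fuzzifier $1+2/d$ in dimension $d$. We impose two conditions on a prototype set: each sample is absorbed with a fixed relative margin $\rho>0$, and each prototype has a non-empty domain of attraction. We prove that, for every distribution whose features have a density, the *largest* testing error among all such sets converges almost surely to the Bayes risk $L^*$. The prototypes may be samples, cluster centers, or arbitrary points, and no parameter depends on the sample size. We also determine how far the data can be condensed. An instance-based algorithm retains a limiting fraction of at most $(3+2\rho)L^*$ of the samples, in every dimension and for every order of selection. For two classes, a pruned version attains the exact optimal fraction, which tends to $2L^*$ as $\rho\to0$. Consistency can fail if either condition is removed.

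**Keywords:** adaptive prototype learning, benign overfitting, condensation, consistency, Hilbert kernel, strong absorption

## 1 Introduction

We first review what is known about the consistency of prototype methods, and then describe the new results.

### 1.1 Background

The condensed nearest neighbor (CNN) rule of Hart (1968) stores misclassified samples until none is left. Chang, Lin and Lu (2006) developed it into a family of adaptive prototype learning (APL) algorithms. They demand that samples be *strongly* absorbed, that is, classified with a margin. They allow prototypes to be centers computed by $k$-means or fuzzy $c$-means (FCM). To make their kernelized algorithm terminate, they also require that each prototype have a non-empty domain of attraction (DOA), meaning that it is the nearest prototype to some sample of its own label.

Their consistency theorems assume bounded data and a positive distance between the classes. The proofs bound the number of prototypes and conclude from Vapnik-Chervonenkis theory that the testing error tends to zero. No such argument applies when classes overlap. To guard against overfitting, they stop at a non-zero training error chosen by cross-validation.

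Later work falls into three groups. The first studies the size of subsets that classify all samples correctly (Christiansen, 2013; Gottlieb et al., 2018; Flores-Velazco and Mount, 2020). It does not provide Bayes consistency under label noise. The second obtains universally consistent prototype rules by relabeling prototypes with local majority votes (Hanneke et al., 2021; Györfi and Weiss, 2021; Kerem and Weiss, 2023). These rules give up zero training error and adjust a smoothing parameter to the sample size.

The third group shows that zero training error is compatible with consistency. The closest result to ours is that of Devroye et al. (1998), who proved that the interpolation rule of Shepard (1968) with the *Hilbert kernel* $\|x-p\|^{-d}$ is consistent whenever the features have a density. Belkin et al. (2018) and Wang and Scott (2022) gave related rules, and Barzilai et al. (2025) analyzed other exponents. These analyses concern estimates built on the whole sample, whose labels are independent and can be averaged. Condensation destroys this independence: it selects points because of their labels and is drawn to the noisy ones. Guarantees covering a whole class of interpolators are known for high-dimensional Gaussian linear regression (Koehler et al., 2021). We know of none for prototype classifiers.

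### 1.2 Our Contributions

We prove that strong absorption and non-empty DOAs together force Bayes consistency, however the prototypes were found. We make two changes to the framework of Chang et al. First, an object receives the label in which it has the largest total FCM membership, with fuzzifier $1+2/d$. This is a Hilbert kernel vote among the prototypes. Second, the margin is a fixed ratio, as in Flores-Velazco and Mount (2020). The original margin is proportional to the least distance between heterogeneous samples, which tends to zero when classes overlap.

Our results are the following.

1. **Consistency (Theorem 10).** For every distribution with a density, all prototype sets meeting the two conditions are Bayes consistent, uniformly and almost surely. No boundedness, separation or smoothness is assumed. This covers instance-based and cluster-based APL with any selection rule and any clustering routine (Theorem 11).
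2. **Condensation (Theorems 12 to 14).** The instance-based algorithm retains a fraction of the samples that is within a dimension-free factor of $L^*$. For two classes, we find the smallest possible fraction and attain it. When the Bayes label is unique, no consistent subset rule with zero training error can retain a fraction below $L^*$.
3. **Necessity (Section 7).** The consistency theorem is false under weak absorption ($\rho=0$), without the DOA condition, and for the nearest-prototype decision.

The proof does not count classifiers. The Hilbert kernel gives equal weight to all logarithmic scales between $n^{-1/d}$ and $1$. At these scales, the DOA condition prevents a label from having more prototypes than samples near a typical point. Strong absorption forces a label that loses the vote to have a prototype for nearly every one of its samples at the finest scale. An induction carries this property to all coarser scales. A losing label therefore receives its full density as its score, so it cannot be denser than the winner.

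Section 2 sets up the multiscale representation. Sections 3 and 4 draw the consequences of the two conditions and prove consistency. Section 5 gives the algorithms, Section 6 their condensation ratios, and Section 7 the counterexamples. Section 8 concludes.

## 2 Multiscale Theory of Membership Classification

Let $(x_1,y_1),(x_2,y_2),\dots$ and a test sample $(x,y)$ be independent and identically distributed in $R^d\times\{1,\dots,M\}$, with $M\ge2$. Our only assumption is that there are functions $f_l$ with $\Pr\{x\in A,\ y=l\}=\int_Af_l$. Put $f=\sum_lf_l$, and let $f_{(1)}(x)\ge f_{(2)}(x)$ be the two largest of the values $f_l(x)$. The Bayes risk and the testing error of a classifier $g$ satisfy

$$L^*=\int (f-f_{(1)}),\qquad L(g)-L^*=\int\big(f_{(1)}(x)-f_{g(x)}(x)\big)\,dx. \tag{1}$$

We write $X_l$ for the set of $l$-samples among the first $n$. The samples are almost surely distinct. Dependence on $n$ is usually suppressed.

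**Definition 1** *A prototype set $P=(P_1,\dots,P_M)$ consists of finite multisets in $R^d$. The score of label $l$ is*

$$U_l(x)=\sum_{p\in P_l}\|x-p\|^{-d}\in[0,\infty],$$

*and $g_P(x)$ is the smallest label with the highest score. For $\rho\ge0$, the sample $(x_j,y_j)$ is $\rho$-absorbed (absorbed, for short) if*

$$U_{y_j}(x_j)>(1+\rho)\,U_l(x_j)\quad\text{for all } l\ne y_j. \tag{2}$$

In FCM with fuzzifier $m$, the membership of $x$ in $p$ is proportional to $\|x-p\|^{-2/(m-1)}$ (Bezdek, 1981). For $m=1+2/d$, the score $U_l$ is thus proportional to the total membership in label $l$.

**Definition 2** *$P$ is supported if, for each $l$, one can assign distinct $l$-samples $w(p)$ to the prototypes $p\in P_l$ so that no $l$-prototype is strictly closer to $w(p)$ than $p$ is. $P$ is $\rho$-admissible if it is supported and all samples are $\rho$-absorbed.*

A set with non-empty DOAs is supported, and so is every subset of the samples. A supported set has at most $n$ prototypes.

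Let $V$ be the volume of the unit ball. For $t\in[0,1]$, let $r_t=n^{-t/d}$, and let $\beta_t$ be the uniform probability density on the ball $B(0,r_t)$. For a measure or function $\nu$, define

$$\mathcal A\nu=\int_0^1\beta_t*\nu\,dt .$$

For a multiset $Q$, the measure $\nu_Q$ puts mass $1/n$ at each of its points. We also set

$$N=Vn\log n,\qquad \lambda=(\log n)^{1/4},\qquad h=(\lambda/n)^{1/d},\qquad h_0=(\lambda n)^{-1/d}.$$

A *cell* is a cube of the grid with mesh $h$. Two elementary facts are used repeatedly.

**(A1)** If $\varphi\in L^1$ and $t>0$, then $\|\beta_t*\varphi-\varphi\|_1\to0$, because translation is continuous in $L^1$.

**(A2)** We have $\|\beta_t(\cdot-z)-\beta_t\|_1\le C_d\|z\|/r_t$. Hence, if a measure $\nu$ has mass at most one and its mass is moved by distances $O(h)$, then $\beta_t*\nu$ changes by $o(1)$ in $L^1$ for each $t<1$.

By dominated convergence, both limits remain valid after integration over $t$.

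The next lemma contains everything that the consistency proof needs from the training data.

**Lemma 3** *With probability one, the following hold for every label $l$.*

*(a) The histogram $\hat f_l$, obtained by spreading $\nu_{X_l}$ uniformly within each cell, converges to $f_l$ in $L^1$.*

*(b) All but $o(n)$ samples are isolated, meaning that no other sample lies within distance $2h_0$.*

*(c) For each positive integer $R$, let $Z_l$ be the set of points with no $l$-sample within distance $Rn^{-1/d}$. Then $\mathcal A1_{Z_l}\to\exp(-VR^df_l)$ in $L^1$ on every ball.*

**Proof:** We first prove convergence in expectation. In (a), $E\hat f_l\to f_l$ in $L^1$. The $O(n/\lambda)$ cells meeting a fixed ball contribute $O(\lambda^{-1/2})$ to $E\|\hat f_l-E\hat f_l\|_1$, by the Cauchy-Schwarz inequality. The other cells contribute at most twice their probability, which is small if the ball is large.

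In (b), the expected fraction of non-isolated samples is at most $E\min\{1,\,n\int_{B(x,2h_0)}f\}$. This tends to zero by Lebesgue's differentiation theorem, since $nh_0^d\to0$.

In (c), the same theorem gives $\Pr\{z\in Z_l\}\to\exp(-VR^df_l(z))$ for almost every $z$. For fixed $t\in(0,1)$, the mean of $\beta_t*1_{Z_l}$ therefore converges to this function in $L^1$ on balls. By the Efron-Stein inequality, the variance of a function of independent samples is at most the sum of the expected squared changes caused by deleting one sample. Deleting $x_j$ changes $\beta_t*1_{Z_l}(z)$ by at most $R^d/(nr_t^d)$, and for large $n$ only if $x_j\in B(z,2r_t)$. The variance, integrated over $z$, is thus at most $2^dVR^{2d}/(nr_t^d)\to0$. Now integrate over $t$.

Replacing one sample changes each of the three quantities (two $L^1$ errors and a fraction) by $O(1/n)$. For (b), this holds because a deletion isolates at most $3^d$ samples. For (c), it holds because $Z_l$ changes by volume $O(1/n)$. McDiarmid's inequality bounds the probability of a deviation $\eta$ from the mean by $2e^{-c\eta^2n}$, and the Borel-Cantelli lemma completes the proof. Both inequalities can be found in Boucheron et al. (2013). □

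Until the end of Section 4, we fix a training sequence with these properties. Probabilities then refer to the test point $x$, whose density is $f$, and $o_P(1)$ denotes a quantity tending to zero in probability. A function that tends to zero in Lebesgue measure on every ball is $o_P(1)$. An inequality with an $o_P(1)$ term holds *on* a set if its violation, multiplied by the indicator of the set, is $o_P(1)$.

**Lemma 4** *For any sequence of multisets $Q$ with at most $n$ points,*

$$\frac1N\sum_{p\in Q}\|x-p\|^{-d}=\mathcal A\nu_Q(x)+o_P(1).$$

**Proof:** The substitution $w=n^t$ gives

$$V\log n\int_0^1\beta_t(z)\,dt=\big(\min\{\|z\|^{-d},n\}-1\big)_+ .$$

Therefore

$$0\le\sum_{p}\|x-p\|^{-d}-N\mathcal A\nu_Q(x)\le n+\sum_p\big(\|x-p\|^{-d}-n\big)_+ .$$

The points within distance $h_0$ of $Q$ have volume at most $V/\lambda\to0$. Over the remaining points, the last sum has integral at most $nV\log\lambda=o(N)$. □

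By Lemma 3(a), (A1) and (A2),

$$\int_0^1\|\beta_t*\nu_{X_l}-f_l\|_1\,dt\to0,\qquad\text{and hence}\qquad \frac1N\sum_{p\in X_l}\|x-p\|^{-d}=f_l(x)+o_P(1). \tag{3}$$

The second relation underlies the theorem of Devroye et al. (1998). For a sequence of supported sets $P$, we write

$$u_l=U_l/N,\qquad v_l=\max_{k\ne l}u_k,\qquad \sigma_{l,t}=\beta_t*\nu_{P_l}.$$

In this notation, Lemma 4 reads

$$u_l=\int_0^1\sigma_{l,t}\,dt+o_P(1). \tag{4}$$

## 3 Domains of Attraction

We show that a supported set cannot give a label a higher score than the full sample does. The difficulty is that $p$ may be far from $w(p)$. In that case, $p$ lies on the boundary of a large ball containing no prototype of its label. Such prototypes form a thin set.

**Lemma 5** *Let $r,b\in(0,1]$, and let $F\subset B(0,H)$ be finite. Suppose that each $p\in F$ lies on the boundary of an open ball of radius $b$ disjoint from $F$. Then the points within distance $r$ of $F$ have volume at most $2\cdot8^dV(H+1)^d\,r/b$.*

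**Proof:** Let the ball for $p$ have center $p+be_p$, with $\|e_p\|=1$. Its emptiness gives $\langle e_p,q-p\rangle\le\|q-p\|^2/(2b)$ for $q\in F$. Thus, for $0\le s\le b/2$,

$$\langle (p+se_p)-(q+se_q),\ p-q\rangle\ge(1-s/b)\|p-q\|^2\ge\tfrac12\|p-q\|^2. \tag{5}$$

Moreover, $p+se_p$ is at distance exactly $s$ from $F$.

Let $F'$ be a maximal $r$-separated subset of $F$. Consider the points $p+ire_p$, for $p\in F'$ and integers $0\le i\le b/(2r)$. Those with equal $i$ are $r/2$-separated by (5). Those with different $i$ are $r$-separated, since their distances from $F$ differ by at least $r$. The open balls of radius $r/4$ around these points are disjoint and lie in $B(0,H+1)$, so

$$|F'|\,\frac b{2r}\,(r/4)^d\le(H+1)^d .$$

The set in the statement is covered by $|F'|$ balls of radius $2r$. □

**Lemma 6** *For every sequence of supported sets and every $l$,*

$$\int_0^1(\sigma_{l,t}-f_l)_+\,dt=o_P(1).$$

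*In particular, $u_l\le f_l+o_P(1)$.*

**Proof:** Put $a(p)=\|p-w(p)\|$ and $\gamma=(\log n)^{-2}$. At a scale $t$ with $r_t\le\gamma$, call $p\in P_l$ *near* if $a(p)\le\gamma r_t$, and *remote* if $a(p)\ge r_t/\gamma$. In all other cases, including all scales with $r_t>\gamma$, call it *intermediate*. We split $\sigma_{l,t}$ accordingly.

Since $w$ is injective, $B(x,r_t)$ contains at most as many near prototypes as $B(x,(1+\gamma)r_t)$ contains $l$-samples. The near part is therefore at most $\beta_t*\nu_{X_l}$ plus a non-negative function with integral at most $(1+\gamma)^d-1$. By (3), its excess over $f_l$, integrated over $t$, tends to zero in $L^1$.

Each prototype is intermediate for a set of $t$ of length at most $3d\log(1/\gamma)/\log n\to0$. So the intermediate part, integrated over $t$, also tends to zero in $L^1$.

For the remote part, fix $H$ and restrict $x$ to $B(0,H)$. Only prototypes in $B(0,H+1)$ matter. Group the radii $r_t\le\gamma$ into $O(\log n)$ dyadic intervals $(r/2,r]$. A prototype that is remote at a scale in such an interval has $a(p)\ge b$, where $b=r/(2\gamma)\le1$. The open ball $B(w(p),a(p))$ contains no $l$-prototype, so Lemma 5 applies to these prototypes. They contribute only on a set of volume $O(r/b)=O(\gamma)$. Outside a set of volume $O(\gamma\log n)\to0$, the remote part thus vanishes for all $t$.

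The last assertion follows from (4). □

## 4 The Strong Absorption Criterion

Throughout this section, $\rho>0$ is fixed, and $P$ is any sequence of supported sets that leaves $o(n)$ samples unabsorbed. For $\varepsilon>0$, define

$$G_\varepsilon=\{x: f_{(2)}(x)\ge\varepsilon,\ f_{(1)}(x)\le1/\varepsilon\}.$$

As $\varepsilon\to0$, these sets exhaust the overlap region $\{f_{(2)}>0\}$.

### 4.1 Consequences at the Finest Scale

We first show that the highest score is not small where classes overlap, and we settle the region where they do not.

**Lemma 7** *(a) For each $\varepsilon>0$, there is a constant $c>0$ such that $\max_lu_l\ge c-o_P(1)$ on $G_\varepsilon$.*

*(b) Let $F_l=\{f_l>0,\ f_{(2)}=0\}$. Then $\Pr\{x\in F_l,\ g_P(x)\ne l\}\to0$.*

**Proof:** Define $\theta\in(0,1)$ by $(1+\theta)^d=(1+\rho)(1-\theta)^d$, and fix a positive integer $R$. Let $A$ be the set of points within distance $Rn^{-1/d}/\theta$ of a prototype. Spreading the mass $1/n$ of each prototype over the ball of this radius gives a density of at least $\theta^d/(VR^d)$ on $A$. By (A2) and (4),

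$$\sum_lu_l\ge\frac{\theta^d}{VR^d}\,\mathcal A1_A-o_P(1). \tag{6}$$

Suppose that $z\notin A$ and that an absorbed sample $x_j$ lies within distance $Rn^{-1/d}$ of $z$. Then $\|x_j-p\|/\|z-p\|\in[1-\theta,1+\theta]$ for every prototype $p$. By (2) and the choice of $\theta$, we get $g_P(z)=y_j$. Let $W$ be the union of the balls of radius $Rn^{-1/d}$ around the unabsorbed samples; its volume is $o(1)$. We have shown that

$$\{z\notin A:\ g_P(z)\ne l\}\subset Z_l\cup W\quad\text{for every } l. \tag{7}$$

To prove (a), choose $R$ with $\exp(-VR^d\varepsilon)\le1/4$. By (7), the complement of $A$ lies in $Z_k\cup Z_l\cup W$ whenever $k\ne l$. Lemma 3(c) then gives $\mathcal A1_A\ge1/2-o_P(1)$ on $G_\varepsilon$, and (6) proves (a).

To prove (b), tile $R^d$ by cubes of diameter $r_t$. If $z\in A$ and $\beta_t*1_A(z)\le\eta$, then $A$ fills at most a fraction $Vd^{d/2}\eta$ of the cube containing $z$. Within a fixed ball, such points $z$ therefore have volume $O(\eta)$. Since $x$ has a density, their probability is at most some $\omega(\eta)$ that does not depend on $n$ or $t$ and tends to zero with $\eta$. If $\mathcal A1_A(x)\le\eta/2$, then $\beta_t*1_A(x)\le\eta$ for at least half of the values of $t$. Hence

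$$\Pr\{x\in A,\ \mathcal A1_A(x)\le\eta/2\}\le2\omega(\eta). \tag{8}$$

On $F_l\cap\{g_P\ne l\}$, the winning label has density zero, so all the $u_k$ are $o_P(1)$ by Lemma 6. By (6), $\mathcal A1_A=o_P(1)$ on this set. By (8), the part of this set inside $A$ has probability tending to zero.

By (7), the part outside $A$ has probability at most $\int\varphi1_{Z_l}+o(1)$, where $\varphi=f1_{F_l}$. Using (A1), the symmetry of $\beta_t$, and Lemma 3(c),

$$\int\varphi1_{Z_l}=\int\varphi\,\mathcal A1_{Z_l}+o(1)\to\int_{F_l}f\exp(-VR^df_l).$$

Letting $R\to\infty$ proves (b). □

The next lemma says that a label can save prototypes only where it wins by the full margin.

**Lemma 8** *There are sets $S_l\subset R^d$ such that, with $s_{l,t}=\beta_t*1_{S_l}$,*

*(a) $u_l\ge(1+\rho)v_l-o_P(1)$ on $S_l$;*

*(b) $\int_0^1\big(f_l\,(1-s_{l,t})-\sigma_{l,t}\big)_+dt=o_P(1)$.*

**Proof:** Call a sample *covered* if a prototype of its own label lies within distance $h_0$. Let $S_l$ be the union of the cells that contain an absorbed but uncovered $l$-sample.

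For (a), put $\kappa(z)=\min\{\|z\|^{-d},\lambda n\}$ and $\tilde u_k(z)=N^{-1}\sum_{p\in P_k}\kappa(z-p)$. At an absorbed, uncovered $l$-sample,

$$\tilde u_l=u_l>(1+\rho)u_k\ge(1+\rho)\tilde u_k\qquad(k\ne l).$$

The oscillation of $\kappa$ on $B(z,\sqrt d\,h)$ is at most $\lambda n$ if $\|z\|\le2\sqrt d\,h$, and is $O(h\|z\|^{-d-1})$ otherwise. Its integral over $z$ is $O(\lambda^2)$. The oscillation of $\tilde u_k$ on the cell containing $x$ therefore has integral $O(n\lambda^2/N)\to0$. Also, $u_k=\tilde u_k$ outside a set of volume at most $V/\lambda$. These facts give (a).

For (b), note that every $l$-sample outside $S_l$ is covered or unabsorbed. Discard the $o(n)$ of them that are unabsorbed or not isolated. The others can be matched to distinct $l$-prototypes within distance $h_0$. Since $S_l$ is a union of cells, (A2) and Lemma 3(a) show that, for each $t\in(0,1)$,

$$\big\|\big(\beta_t*(f_l1_{S_l^c})-\sigma_{l,t}\big)_+\big\|_1\to0 .$$

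The $L^1$ distance between $\beta_t*(f_l1_{S_l^c})$ and $f_l(1-s_{l,t})$ is at most $\sup_{\|z\|\le r_t}\|f_l(\cdot-z)-f_l\|_1\to0$. Integrating over $t$ proves (b). □

### 4.2 Induction on Scales

Lemma 8 does not yet give consistency. A label might lose on many small islands, paying there for the prototypes it has saved in the surrounding area. We now exclude this at every scale.

**Lemma 9** *For every $l$ and every $\varepsilon>0$,*

$$u_l\ge\min\{f_l,\ (1+\rho)v_l\}-o_P(1)\quad\text{on }G_\varepsilon .$$

**Proof:** Write $G=G_\varepsilon$, fix $\rho'\in(0,\rho)$, and let $T_l=\{u_l\le(1+\rho')v_l\}$. With $c$ from Lemma 7(a), choose $\delta>0$ such that

$$(2+\rho)\,\delta/\varepsilon<(\rho-\rho')\,c/(1+\rho). \tag{9}$$

We prove the following statement for every $t\in(0,1)$:

$$\mathrm{I}(t):\qquad E\big[1_{G\cap T_l}(x)\,s_{l,t}(x)\big]\to0\quad\text{for all labels } l .$$

It suffices to derive $\mathrm I(\tau)$ from the hypothesis that $\mathrm I(t)$ holds for all $t\in(\tau+\delta,1)$. This hypothesis is empty when $\tau\ge1-\delta$, and finitely many steps then cover $(0,1)$.

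Fix $\tau$ and assume the hypothesis. Define the deficit of label $k$ at the fine scales by

$$\Delta_k=\int_\tau^1(f_k-\sigma_{k,t})\,dt .$$

By Lemma 8(b), $\Delta_k\le f_k\int_\tau^1s_{k,t}\,dt+o_P(1)$. By the hypothesis and dominated convergence, the last integral is at most $\delta+o_P(1)$ on $G\cap T_k$. Together with Lemma 6, this gives

$$\Delta_k\ge-o_P(1)\ \text{ everywhere},\qquad \Delta_k\le\delta/\varepsilon+o_P(1)\ \text{ on }G\cap T_k. \tag{10}$$

Given $x$, draw $x'$ uniformly from $B(x,r_\tau)$. The density of $x'$ converges to $f$ in $L^1$, so every $o_P(1)$ statement about $x$ also holds for $x'$. By continuity of translation, $f_k(x')-f_k(x)$ and $1_G(x')-1_G(x)$ are $o_P(1)$. Since $r_\tau/r_t\to0$ for $t<\tau$, the bound in (A2) gives

$$\int_0^\tau|\sigma_{k,t}(x)-\sigma_{k,t}(x')|\,dt=o_P(1).$$

Hence, by (4),

$$u_k(x)-u_k(x')=\Delta_k(x')-\Delta_k(x)+o_P(1)\quad\text{for every }k. \tag{11}$$

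The expectation in $\mathrm I(\tau)$ is the probability of the event $\mathcal E=\{x\in G\cap T_l,\ x'\in S_l\}$. We work on $\mathcal E$ and ignore subevents whose probability tends to zero. In particular, $x'\in G$. Let $k\ne l$ be a label with $u_k(x)=v_l(x)$. Since $x\in G\cap T_l$, Lemma 7(a) gives

$$u_k(x)\ge c/(1+\rho)-o_P(1). \tag{12}$$

We also have $x'\in T_k$. Otherwise $k$ would have the highest score at $x'$, so that $u_k(x')\ge u_l(x')$ and $u_k(x')\ge c-o_P(1)$. This is incompatible with Lemma 8(a) at $x'\in S_l$.

We may therefore apply the upper bound in (10) to label $l$ at $x$ and to label $k$ at $x'$. Up to $o_P(1)$ terms,

$$
\begin{aligned}
(1+\rho')u_k(x)&\ge u_l(x) &&\text{since } x\in T_l\\
&\ge u_l(x')-\delta/\varepsilon &&\text{by (10) and (11)}\\
&\ge(1+\rho)u_k(x')-\delta/\varepsilon &&\text{by Lemma 8(a)}\\
&\ge(1+\rho)u_k(x)-(2+\rho)\delta/\varepsilon &&\text{by (10) and (11).}
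\end{aligned}
$$

This contradicts (9) and (12). Thus $\Pr(\mathcal E)\to0$, which completes the induction.

It follows that $\int_0^1s_{l,t}\,dt=o_P(1)$ on $G\cap T_l$. By Lemma 8(b) and (4), $u_l\ge f_l-o_P(1)$ on that set. Outside $T_l$, we have $u_l>(1+\rho')v_l$. This proves the lemma with $\rho'$ in place of $\rho$. The two minima differ by at most $(\rho-\rho')/\varepsilon$ on $G$, so we may let $\rho'\to\rho$. □

We now obtain the main result.

**Theorem 10** *Suppose that the features have a density, and let $\rho>0$. With probability one, $L(g_P)\to L^*$ for every sequence of supported sets $P$ under which all but $o(n)$ samples are $\rho$-absorbed. In particular,*

$$\sup\{L(g_P):P\text{ is }\rho\text{-admissible}\}\to L^*\quad\text{almost surely.}$$

**Proof:** Fix a training sequence as in Lemma 3, and let $k=g_P(x)$. For $l\ne k$, we have $v_l=u_k\ge u_l$. On $G_\varepsilon$, Lemma 7(a) then gives $(1+\rho)v_l\ge u_l+\rho c-o_P(1)$. So Lemma 9 forces

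$$u_l\ge f_l-o_P(1)\quad\text{on }G_\varepsilon\cap\{g_P\ne l\}. \tag{13}$$

By Lemma 6 and (13), the inequalities $f_k\ge u_k\ge u_l\ge f_l$ hold on $G_\varepsilon$ for every $l\ne k$, up to $o_P(1)$ terms. Letting $\varepsilon\to0$ and using Lemma 7(b), we obtain $f_{(1)}(x)-f_{g_P(x)}(x)=o_P(1)$. By (1), the excess risk is the expectation of this quantity divided by $f(x)$. The ratio lies in $[0,1]$, so its expectation tends to zero.

The event in Lemma 3 does not depend on $P$. We may therefore apply the result to a sequence whose risk is within $1/n$ of the supremum. □

## 5 Adaptive Prototype Learning Algorithms

By Theorem 10, an algorithm only has to stop at an admissible set. We adapt the two schemes of Chang et al. (2006) to criterion (2). Both start from the empty set.

### 5.1 Instance-Based Learning

The membership version of generalized CNN, which we call M-GCNN, has two steps.

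**G1** *Check*: Stop if every sample is $\rho$-absorbed.

**G2** *Addition*: Store any unabsorbed sample as a prototype, and return to G1.

A stored sample has an infinite score for its own label and finite scores for the others, so it stays absorbed. The algorithm stops after at most $n$ additions.

For two classes, we also consider *pruned* M-GCNN, in the spirit of Gates (1972). It may also remove any prototype that would be absorbed after its own removal. It stops when neither an addition nor a removal is possible.

To see that it stops, we use an energy function of the kind introduced by Hopfield (1982). With sums over unordered pairs of stored samples, let

$$\Phi_\rho(P)=\sum_{\text{same label}}\|p-q\|^{-d}-(1+\rho)\sum_{\text{different labels}}\|p-q\|^{-d}. \tag{14}$$

An addition does not increase $\Phi_\rho$, and a removal strictly decreases it. Any cycle would contain a removal, so no set is visited twice.

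### 5.2 Cluster-Based Learning

The cluster-based algorithm, M-APL, keeps movable prototypes together with *pinned* ones, which are samples.

**H1** *Check*: Stop if every sample is $\rho$-absorbed. Otherwise, choose an unabsorbed sample $x_j$, and let $l=y_j$.

**H2** *Clustering*: Run any clustering routine on the $l$-samples, seeded by $x_j$ and the movable $l$-prototypes, to obtain one center per seed. Tentatively replace the movable $l$-prototypes by these centers. If the resulting set is supported and no center coincides with a sample of another label, accept it and return to H1.

**H3** *Pinning*: Otherwise, undo the replacement and add $x_j$ as a pinned prototype. Assign each $l$-sample to one of its nearest $l$-prototypes, with pinned samples assigned to themselves. Delete the $l$-prototypes that receive no sample, and return to H1.

The set is supported after every round, and pinned samples stay absorbed. Hence H3 is executed at most $n$ times. Every other round increases the number of prototypes, which never exceeds $n$. So M-APL stops within $(n+1)^2$ rounds. The clustering routine need not find an optimum, or even a local one.

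Each of the three algorithms ends with a $\rho$-admissible set. Theorem 10 therefore gives the following.

**Theorem 11** *Suppose that the features have a density, and let $\rho>0$. Then M-GCNN, pruned M-GCNN and M-APL terminate with zero training error, and their testing errors converge almost surely to $L^*$. This holds for all selection rules and all clustering routines.*

Soft versions are covered as well. Theorem 10 allows stopping with any vanishing fraction of unabsorbed samples.

## 6 Condensation Ratios

The condensation ratio of $P$ is $|P|/n$, where $|P|$ is the total number of prototypes. For $a\ge1$, define

$$C(a)=\sum_l\int\min\Big\{f_l,\ a\max_{k\ne l}f_k\Big\}=L^*+\int\min\{f_{(1)},\,af_{(2)}\}.$$

We have $C(a)\le(1+a)L^*$. For two classes, $C(a)\to2L^*$ as $a\to1$. We begin with a lower bound that applies to arbitrary prototypes, including weighted averages.

**Theorem 12** *For $\rho>0$, almost surely,*

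$$\liminf_{n\to\infty}\ \min\{|P|/n: P\text{ is }\rho\text{-admissible}\}\ge C(1+\rho).$$

**Proof:** Take any sequence of admissible sets. By Theorem 10, the winning label has density $f_{(1)}(x)$ with probability tending to one. Apply (13) to the losing labels, and then Lemma 9 to the winner. On each $G_\varepsilon$,

$$\sum_lu_l\ge f-f_{(1)}+\min\{f_{(1)},(1+\rho)f_{(2)}\}-o_P(1).$$

The inequality is trivial where $f_{(2)}=0$. By (4), we may replace its left side by $\sum_l\mathcal A\nu_{P_l}$, whose Lebesgue integral is $|P|/n$. Fatou's lemma, applied along subsequences on which the error terms converge almost everywhere on $\{f>0\}$, gives the result. □

**Theorem 13** *Let $\rho>0$. For every selection rule and every $\eta>0$, the output of M-GCNN satisfies*

$$\Pr\{|P|/n>C(2+2\rho)+\eta\}\to0 .$$

*For two classes, the output of pruned M-GCNN satisfies $|P|/n\to C(1+\rho)$ in probability.*

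**Proof:** Fix a label $l$, a compact set $K$ of positive volume, and a number $b>\sup_K\max_{k\ne l}f_k$. Call an $l$-sample $p\in K$ *ordinary* if

$$\sum_{q\in X_k}\|p-q\|^{-d}\le bN\quad\text{for all }k\ne l .$$

Each sample is an independent test point for the other $n-1$. By (3), the expected number of $l$-samples in $K$ that are not ordinary is $o(n)$.

Let $Q$ be the set of ordinary samples that are stored, and let $\Sigma$ be the sum of $\|p-q\|^{-d}$ over ordered pairs of distinct points of $Q$. When M-GCNN stored $p\in Q$, that sample was unabsorbed. The earlier $l$-prototypes therefore gave it a score of at most $(1+\rho)bN$. At the end of pruned M-GCNN, the same bound holds for the score from *all* other $l$-prototypes. Thus

$$\Sigma\le a\,bN|Q|, \tag{15}$$

where $a=2+2\rho$ in the first case and $a=1+\rho$ in the second.

For a lower bound, we decompose the kernel in the manner of Fefferman and de la Llave (1986). Write $(\beta_0*\beta_0)(z)=\Gamma(\|z\|^d)$, so that $V\int_0^\infty\Gamma=1$. Then

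$$V\log n\int_0^1(\beta_t*\beta_t)(z)\,dt=V\int_1^n\Gamma(w\|z\|^d)\,dw\le\|z\|^{-d}.$$

At $z=0$, the left side is at most $n$. Summing over all pairs in $Q$ and subtracting the diagonal terms gives

$$\Sigma\ge nN\int_0^1\|\beta_t*\nu_Q\|_2^2\,dt-n^2 .$$

The function $\beta_t*\nu_Q$ has integral $|Q|/n$ and vanishes outside the $r_t$-neighborhood of $K$. For $t>0$, the volume of this neighborhood tends to $\mathrm{vol}(K)$. The Cauchy-Schwarz inequality and (15) yield

$$\frac{(|Q|/n)^2}{\mathrm{vol}(K)}\le ab\,\frac{|Q|}n+o(1).$$

Combining this with the law of large numbers, we have, up to a term tending to zero in probability,

$$|P_l\cap K|/n\le\min\Big\{\int_Kf_l,\ ab\,\mathrm{vol}(K)\Big\}. \tag{16}$$

Now fix $\zeta>0$. Choose a bounded set $\Omega$ of probability greater than $1-\zeta$ on which $f$ is bounded. Partition it into finitely many sets on which every $f_k$ varies by less than $\zeta/\mathrm{vol}(\Omega)$. Replace these sets by compact subsets, losing probability at most $\zeta$, and discard those of volume zero. Apply (16) to each, with $b$ within $\zeta/\mathrm{vol}(\Omega)$ of the supremum, and count all samples outside them as stored. Summing over the sets and labels gives $|P|/n\le C(a)+O(\zeta)$ with probability tending to one.

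This proves both upper bounds. Theorem 12 supplies the matching lower bound for the pruned algorithm. □

For two classes, weighted averages thus cannot improve the limiting condensation ratio that samples achieve. The value $2L^*$ also appears as the limiting fraction of support vectors of soft-margin support vector machines (Steinwart, 2004). Here it is approached at zero training error.

A different decision rule could save at most a constant factor. The proof uses the sample compression argument of Littlestone and Warmuth (1986).

**Theorem 14** *Suppose that the Bayes label is almost surely unique. Consider any method that stores a subset of the labeled samples and whose classifier is determined by that subset and $n$. If its training error is zero and its testing error converges to $L^*$ in probability, then for every $\eta>0$ it stores at least $(L^*-\eta)n$ samples with probability tending to one.*

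**Proof:** Call a sample *noisy* if its label is not the Bayes label. The fraction of noisy samples tends to $L^*$. For an index set $I$, let $g_I$ be the classifier determined by the samples in $I$. Let $\pi_I$ be the probability that a new sample is noisy and correctly classified by $g_I$. For the stored set, $\pi_I\to0$ in probability, by (1) and the uniqueness of the Bayes label.

For fixed $I$, the remaining samples are independent of $g_I$. The probability that $\pi_I\le\zeta$ while at least $\eta n/2$ of them are noisy and correctly classified is at most $2^n\zeta^{\eta n/2}$. The sum over all $I$ is at most $4^n\zeta^{\eta n/2}$, which tends to zero for small $\zeta$. Since the training error is zero, all but $\eta n/2$ noisy samples are stored, with probability tending to one. □

## 7 Necessity of the Conditions

The decision rule cannot be replaced by the nearest-prototype rule. The set of all samples is admissible, and the 1-NN rule based on it is inconsistent in general (Cover and Hart, 1967). For the same set, Barzilai et al. (2025) show that weights $\|x-p\|^{-s}$ are inconsistent on some distributions, both for $s<d$ and for $s>d$.

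For the two conditions on $P$, let $x$ be uniform on $[0,1]^d$, with $f_1=\frac12+\alpha$ and $f_2=\frac12-\alpha$ on the cube, where $0<\alpha<1/4$. Store each 1-sample once and each 2-sample three times. All samples are then absorbed for every $\rho$, but by (3) the classifier predicts label 2 with probability tending to one. So the requirement that $P$ be supported cannot be dropped.

The need for a positive margin is less evident.

**Theorem 15** *In every dimension, for the distribution above with $\alpha$ small enough, there are $0$-admissible subsets $P$ of the samples such that $\liminf_nE\,L(g_P)>L^*$.*

**Proof:** Let $P_2=X_2$. Let $P_1\subset X_1$ minimize the energy $\Phi_0$ of (14), and have the largest size among the minimizers. Adding an unstored 1-sample strictly increases $\Phi_0$, so that sample is $0$-absorbed. Hence $P$ is $0$-admissible. Removing $p\in P_1$ cannot decrease $\Phi_0$, so

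$$\sum_{c\in P_1\setminus\{p\}}\|p-c\|^{-d}\le U_2(p). \tag{17}$$

Fix a small $a>0$. Let $p\in[\frac14,\frac34]^d$ be a 1-sample, let $q$ be a 2-sample, and put $D=\|p-q\|$. Call the pair *tight* if $a\le Dn^{1/d}\le2a$ and

$$\sum_{\text{samples }c\ne p,q}\big(D/\|c-p\|\big)^{d+1}\le4^{-d-1}. \tag{18}$$

Given $p$ and $q$ at such a distance, another sample lies within $\sqrt a\,n^{-1/d}$ of $p$ with probability at most $Va^{d/2}$. The more distant samples contribute at most $dV2^{d+1}a^{d+1/2}$ to (18) in expectation. For $a$ small enough, depending only on $d$, (18) thus has conditional probability at least $1/2$. For large $n$, the expected number of tight pairs is therefore at least $c_0n$, where $c_0>0$ depends only on $d$.

By (18), all other samples are at distance at least $4D$ from $p$. So $p$ and $q$ are each other's nearest samples. Distinct tight pairs are disjoint, and so are their balls $B(q,D/5)$.

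Let the pair be tight with $p\in P_1$, and let $z\in B(q,D/5)$. By the mean value theorem and (18),

$$\sum_{c\ne p,q}\Big|\|z-c\|^{-d}-\|p-c\|^{-d}\Big|\le\sum_{c\ne p,q}2dD\Big(\frac{2}{\|c-p\|}\Big)^{d+1}\le D^{-d}.$$

By (17), the prototypes other than $p$ and $q$ contribute at most $D^{-d}$ to $U_1-U_2$ at $p$. They therefore contribute at most $2D^{-d}$ at $z$. Adding the terms of $p$ and $q$ gives

$$U_1(z)-U_2(z)\le(2+2^d-5^d)D^{-d}<0 .$$

Each such pair thus adds at least $2\alpha V(a/5)^d/n$ to the excess risk.

Take $\alpha<c_0/4$, and suppose that the expected excess risk tends to zero along a subsequence. Along a further subsequence, the excess risk tends to zero almost surely. By (3), we then have $u_1\ge\frac12-\alpha-o_P(1)$. Lemma 4 and Fatou's lemma give $\liminf|P_1|/n\ge\frac12-\alpha$. The expected number of unstored 1-samples is therefore at most $(2\alpha+o(1))n$. In expectation, at least $(c_0/2-o(1))n$ tight pairs have $p\in P_1$. This keeps the expected excess risk away from zero, which is a contradiction. □

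## 8 Conclusion

Chang et al. (2006) introduced strong absorption to improve accuracy, and non-empty domains of attraction to secure termination. We have shown that, under the membership decision with fuzzifier $1+2/d$ and a fixed relative margin, these two conditions imply Bayes consistency for overlapping classes. The conclusion holds for all prototype sets at once, and both conditions can be checked on the training data. The fraction of samples that must be retained is proportional to the Bayes risk, and for two classes we have determined it exactly.

The results are asymptotic and give no rate; the error terms in the proofs decay only logarithmically. They assume a density in $R^d$. Singular distributions and cluster centers in a kernel feature space remain to be studied.

## References

D. Barzilai, G. Kornowski, and O. Shamir. Beyond benign overfitting in Nadaraya-Watson interpolators. arXiv preprint, 2025.

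M. Belkin, D. Hsu, and P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. In *Advances in Neural Information Processing Systems*, 31, 2018.

J. C. Bezdek. *Pattern Recognition with Fuzzy Objective Function Algorithms*. Plenum, New York, 1981.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

F. Chang, C.-C. Lin, and C.-J. Lu. Adaptive prototype learning algorithms: Theoretical and experimental studies. *Journal of Machine Learning Research*, 7:2125-2148, 2006.

E. Christiansen. An upper bound on prototype set size for condensed nearest neighbor. arXiv:1309.7676, 2013.

T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Information Theory*, 13:21-27, 1967.

L. Devroye, L. Györfi, and A. Krzyżak. The Hilbert kernel regression estimate. *Journal of Multivariate Analysis*, 65:209-227, 1998.

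C. Fefferman and R. de la Llave. Relativistic stability of matter I. *Revista Matemática Iberoamericana*, 2:119-213, 1986.

A. Flores-Velazco and D. M. Mount. Coresets for the nearest-neighbor rule. arXiv:2002.06650, 2020.

G. W. Gates. The reduced nearest neighbor rule. *IEEE Trans. Information Theory*, 18:431-433, 1972.

L.-A. Gottlieb, A. Kontorovich, and P. Nisnevitch. Near-optimal sample compression for nearest neighbors. *IEEE Trans. Information Theory*, 64, 2018.

L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, 22, 2021.

S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss. Universal Bayes consistency in metric spaces. *Annals of Statistics*, 49, 2021.

P. Hart. The condensed nearest neighbor rule. *IEEE Trans. Information Theory*, 14:515-516, 1968.

J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proc. National Academy of Sciences*, 79:2554-2558, 1982.

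O. Kerem and R. Weiss. On error and compression rates for prototype rules. In *Proc. AAAI Conference on Artificial Intelligence*, 2023.

F. Koehler, L. Zhou, D. J. Sutherland, and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. In *Advances in Neural Information Processing Systems*, 34, 2021.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. In *Proc. 23rd ACM National Conference*, pages 517-524, 1968.

I. Steinwart. Sparseness of support vector machines: Some asymptotically sharp bounds. In *Advances in Neural Information Processing Systems*, 16, 2004.

Y. Wang and C. Scott. Consistent interpolating ensembles via the manifold-Hilbert kernel. In *Advances in Neural Information Processing Systems*, 35, 2022.
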